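# Gaussian fluctuations around the Parisi solution for a lattice of Sherrington–Kirkpatrick systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica field theory obtains the overlap fluctuations at momentum $p$ from the inverse of $p^2+M$, where $M$ is the Hessian of the Sherrington–Kirkpatrick (SK) model at the Parisi solution. We prove that this prescription is exact, at every temperature $0<T<T_c$, for a spin glass with $N\to\infty$ Ising spins on each site of a fixed finite lattice. The external field is zero, the matrix of coupling variances is stochastic, irreducible and positive semidefinite, and the state is selected by a slowly vanishing multi-spin perturbation. The nonzero Fourier modes of the local overlaps, multiplied by $\sqrt N$, converge with all moments. Given the global overlaps, the limits are independent Gaussian arrays with covariances given by the bare propagators. It follows that the total free energy differs from that of the similarly perturbed SK model by the one-loop determinant, up to $o(1)$. If $p\to0$ after $N\to\infty$, the variance of a mode grows as $p^{-4}$ at zero overlap, and as $p^{-3}$ at each intermediate overlap where the Parisi measure has positive density, with explicit constants. We also show that the Replicon bands do not collapse as $T\to0$.

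## 1. Introduction

The field theory of spin glasses is an expansion around the Parisi solution. Its bare propagators are the entries of $(p^2+M)^{-1}$, where the Hessian $M$ is indexed by pairs of replicas and the number of replicas is sent to zero. This is why Crisanti and De Dominicis [1] studied the spectrum of $M$ at low temperature. Near $T_c$ the spectrum and the propagators were computed by De Dominicis, Kondor and Temesvári, who found infrared singularities as strong as $p^{-3}$ and $p^{-4}$ [2, 3]. These calculations leave open whether the inverse of such a matrix describes the fluctuations of an actual Gibbs measure.

Rigorous results on overlaps below $T_c$ concern mainly the leading order. They include the Parisi formula and ultrametricity [4, 5, 6], full replica symmetry breaking for all $T<T_c$ [7], and the limiting overlap law of the SK model [8]. For spatially structured models, one knows the limiting free energy and the synchronization of local overlaps in various settings [9, 10, 11]. Finite-size corrections for the SK model have been bounded by powers of $N$ [12]. Central limit theorems for overlaps are known in replica symmetric regimes [13, 14]. We know of none in a phase with full replica symmetry breaking.

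In this work we prove such a theorem, for all $0<T<T_c$ and all nonzero momenta, and identify the covariance with the replica propagator. We use a fixed lattice with $N\to\infty$ spins per site, in zero field and with a vanishing perturbation of the usual kind. We then obtain the one-loop free energy and the infrared laws.

The proof exchanges two spins on different sites, which gives a Dyson equation at finite $N$. Its error terms are multiplied by fluctuations that could be as large as $\sqrt N$, so convergence in law of the overlaps does not control them. We therefore show that the Parisi structure persists on every event of polynomially small probability. The equation can then be inverted before any moment bound is known.

The paper is organized as follows. Section 2 defines the model and states the results. Section 3 treats the Replicon and Longitudinal-Anomalous (LA) sectors, and Section 4 constructs the propagator. Section 5 deals with rare events. Section 6 proves the limit theorem and the one-loop formula, Section 7 treats small momenta, and Section 8 concludes. Appendices A and B contain two technical estimates. Appendix C returns to the limit $T\to0$.

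## 2. Model, Hessian and propagators

### 2.1 The model

Fix $\beta=1/T>1$. Let $K$ be a symmetric $V\times V$ matrix with nonnegative entries and unit row sums, irreducible and positive semidefinite. Let $(e_{\mathbf p})$ be a real orthonormal eigenbasis of the complement of the constants. The eigenvalues $\kappa_{\mathbf p}$ lie in $[0,1)$, and we write $\kappa=1/(1+p^2)$. On a discrete torus, $K=(1-\Delta)^{-1}$ gives the kernel $p^2+1$ used in [1]. The lazy nearest-neighbour walk is another example.

Site $i$ carries spins $\sigma_{i\alpha}=\pm1$, $\alpha\le N$. For two replicas put
$$R_i^{ab}=\frac1N\sum_\alpha\sigma^a_{i\alpha}\sigma^b_{i\alpha},\qquad \bar R=\frac1V\sum_iR_i,\qquad U_i=\sum_jK_{ij}R_j .$$
The Gibbs weight is $e^{H}/Z$, with
$$H=\frac{\beta}{\sqrt{2N}}\sum_{i,j,\alpha,\alpha'}\sqrt{K_{ij}}\,g_{i\alpha,j\alpha'}\sigma_{i\alpha}\sigma_{j\alpha'}+\delta_N\sum_i\sum_{\ell\ge2}2^{-\ell}H_{i,\ell}.\tag{1}$$
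The $g$'s are standard Gaussian, $H_{i,\ell}$ is a centred Gaussian $\ell$-spin interaction with covariance $NU_i^\ell$, and all are independent. Thus $H$ has covariance $N\Xi(R)$, where
$$\Xi(R)=\frac{\beta^2}2R\cdot KR+\delta_N^2\sum_i\sum_{\ell\ge2}4^{-\ell}U_i^\ell .\tag{2}$$
We write $\langle\cdot\rangle$ for the Gibbs average over replicas and $\nu=\mathbb E\langle\cdot\rangle$.

The perturbation must vanish slowly. Consider the one-species mixtures $\xi(q)=\beta^2q^2/2+\sum_{\ell\geq2} t_\ell q^\ell$ with $0\le t_\ell\le4^{1-\ell}$. Let $\epsilon_N$ be the largest error in the Parisi formula per spin, over these mixtures and all sizes at least $N$. The Parisi formula [5] and equicontinuity in $\xi$ give $\epsilon_N\to0$. We assume throughout that
$$\delta_N\to0,\qquad\delta_N\ge N^{-1/5},\qquad\epsilon_N=o(\delta_N^2).\tag{3}$$

### 2.2 The Parisi solution

Let $\mu$ be the Parisi measure of the SK model and $x(t)=\mu([0,t])$. Define $\Phi(t,y)$ and $X_t$ by
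$$\partial_t\Phi=-\tfrac{\beta^2}2(\Phi''+x\Phi'^2),\quad\Phi(1,y)=\log\cosh y,\qquad dX=\beta^2x\Phi'dt+\beta\,dB,\quad X_0=0.\tag{4}$$
Put $m_t=\Phi'(t,X_t)$, $\chi_t=\Phi''(t,X_t)\in(0,1]$ and $\Gamma(t)=Em_t^2$. Write $E_t$ for conditioning on the path up to time $t$. Itô's formula gives
$$dm=\beta\chi\,dB,\qquad d\chi=-\beta^2x\chi^2dt+\beta\Phi'''dB.\tag{5}$$

We use the following facts from Lopatto [7, Theorem 1.1, Lemmas 2.6 and 6.2, Corollary 5.6].

- The support of $\mu$ is $[0,q_c]$, with $0<q_c<1$. The measure consists of an atom at $q_c$ and a density $\dot x$ that is smooth on $[0,q_c]$. For $t\ge q_c$, $\Phi'=\tanh$.
- For $t\le q_c$ (and $t<q_c$ in the last identity),
$$\Gamma(t)=t,\qquad\Gamma'(t)=\beta^2E\chi_t^2=1,\qquad x(t)=\frac{E\Phi'''(t,X_t)^2}{2E\chi_t^3}.\tag{6}$$
- On $(q_c,1)$, $\Gamma'$ is first strictly decreasing and then strictly increasing, where either part may be empty.

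Since $\Gamma(1)<1$, the last two facts imply
$$\Gamma(t)<t\qquad(q_c<t\le1).\tag{7}$$

### 2.3 Replica sums and the Hessian

Call a symmetric $k\times k$ matrix $Q$ *ultrametric* if it has unit diagonal, entries in $[0,1]$, and $Q^{ab}\ge Q^{ac}\wedge Q^{cb}$. A further replica has a *position* $(a,t)$, meaning that its overlap with each $b$ is $t\wedge Q^{ab}$. With $t_1=0$ and $t_a=\max_{b<a}Q^{ab}$, the sum over zero replicas is
$$\sum_cF(c):=\sum_{a=1}^k\Big[F(a,1)-\int F(a,t\vee t_a)\,\mu(dt)\Big].\tag{8}$$
This is the unique signed measure on positions with total mass $0$ that gives mass $x(t)$ to every ball $\{c:Q^{ac}>t\}$, $0\le t<1$. It is therefore unchanged by reordering the $k$ replicas, or by adding replicas on which $F$ does not depend.

The *sampling rule* places replica $k+1$ at $(a,t\vee t_a)$, with $a$ uniform and $t\sim\mu$. Iterated from $k=1$, it generates the overlap array of the Ruelle cascade of $\mu$ [5].

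Iterated sums (8) commute. Indeed, suppose that $\mu$ is finitely supported with atoms at the off-diagonal entries of $Q$. The new replicas are then exchangeable given $Q$, and either order gives the value at $n=0$ of the polynomial $E[\sum_{c,d\le n}F\mid Q]$. The general case follows by continuity in $\mu$.

Let $I=[0,q_c]\cup\{1\}$, where overlap $1$ means equal replicas. Let $\mathcal A$ consist of the continuous functions $A^{ab;cd}$ of the $I$-valued ultrametric overlaps of four replicas that are symmetric in $a,b$ and in $c,d$, and vanish if $a=b$ or $c=d$. It is an associative algebra with unit under
$$(AA')^{ab;a'b'}=\tfrac12\sum_{c,d}A^{ab;cd}A'^{cd;a'b'}.$$

Given $Q$, take copies $X^a$ of (4) whose Brownian motions coincide until time $Q^{ab}$ and evolve independently afterwards. Take conditionally independent spins $s^a$ with means $\tanh X_1^a$. The Hessian of [1] is
$$M=1-\beta^2C,\qquad C^{ab;cd}=\operatorname{Cov}(s^as^b,s^cs^d).\tag{9}$$
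Proposition 7 below shows that the propagator $G_p=(p^2+M)^{-1}$ exists in $\mathcal A$ for every $p>0$. We set $S_0=C$ and, for $\kappa=1/(1+p^2)$,
$$S_\kappa=C(1-\kappa\beta^2C)^{-1}=T^2(1+p^2)\big[(1+p^2)G_p-1\big].\tag{10}$$
We write $S_\kappa(q)$ for $S_\kappa^{12;12}$ at $Q^{12}=q$.

### 2.4 Results

Define the modes $\phi_{\mathbf p}^{ab}=\sqrt N\sum_ie_{\mathbf p}(i)R_i^{ab}$.

**Theorem 1.** *Under the assumptions of Section 2.1, for each $k$ the family $(\bar R^{ab},\phi^{ab}_{\mathbf p})_{a<b\le k,\,\mathbf p}$ converges under $\nu$, in law and with all moments. The limit $Q$ of $\bar R$ is the Ruelle array of $\mu$. Given $Q$, the limiting modes are centred and jointly Gaussian, with*
$$E\big[\phi^{ab}_{\mathbf p}\phi^{cd}_{\mathbf p'}\mid Q\big]=\delta_{\mathbf p\mathbf p'}\,S_{\kappa_{\mathbf p}}^{ab;cd}(Q).$$

Let $F_N(K)=\mathbb E\log Z$, not divided by $N$. The matrix $J$ with all entries $1/V$ gives the perturbed SK model on $NV$ spins.

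**Theorem 2.** *Under the same assumptions,*
$$\lim_{N\to\infty}\big[F_N(K)-F_N(J)\big]=-\frac{\beta^2}4\sum_{\mathbf p}\int_0^{\kappa_{\mathbf p}}d\kappa\int S_\kappa(q)\,\mu(dq).$$

The trace per replica is $\operatorname{tr}A=-\frac12\int A^{12;12}d\mu$. In this notation the right side is the one-loop term $-\frac12\sum_{\mathbf p}\operatorname{tr}\log\frac{p^2+M}{p^2+1}$.

**Theorem 3.** *Fix $0<T<1$ and let $\kappa=1/(1+p^2)$.*

*(i) If four replicas have all mutual overlaps equal to $q_c$, the limiting conditional variance of $\frac12(\phi^{13}-\phi^{14}-\phi^{23}+\phi^{24})$ is exactly $T^2(1+p^{-2})$.*

*(ii) As $p\to0$,*
$$S_\kappa(0)\sim\frac{\pi T}{2\dot x(0)}\,\frac1{p^4},\qquad\text{where }\dot x(0)>0 .$$

*(iii) If $0<q<q_c$ and $\dot x(q)>0$, then as $p\to0$,*
$$S_\kappa(q)\sim\frac1{x(q)}\sqrt{\frac{2E\chi_q^3}{\dot x(q)}}\;\frac1{p^3}.$$

The condition $\dot x(q)>0$ holds on an open dense subset of $(0,q_c)$. Throughout, $\lesssim$ hides constants independent of the parameter being sent to its limit.

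## 3. The Replicon and Longitudinal-Anomalous sectors

This section gives a continuous version of the block diagonalization in [15]. We write $r=Q^{ab}$ and $s=Q^{cd}$.

**Lemma 4.** *Every $A\in\mathcal A$ has a unique representation, for $a\ne b$ and $c\neq d$,*
$$A^{ab;cd}=\sum_{a'\in\{a,b\}}\sum_{c'\in\{c,d\}}A_{\rm L}(Q^{a'c'};r,s)+A_{\rm R}(r;Q^{ac},Q^{bd})+A_{\rm R}(r;Q^{ad},Q^{bc}),\tag{11}$$
*where $A_{\rm L},A_{\rm R}$ are continuous, and $A_{\rm R}(r;t,t')$ is symmetric in $t,t'$ and vanishes unless $t,t'>r$.*

*Proof.* Relabel so that $t=Q^{ac}$ is the largest cross-overlap. Ultrametricity leaves two geometries.

In the *LA geometry*, $Q^{bc}=t\wedge r$, $Q^{ad}=t\wedge s$ and $Q^{bd}=t\wedge r\wedge s$. Here (11) reads $A=(1+\Pi_r)(1+\Pi_s)A_{\rm L}$, where $\Pi_rF(t)=F(t\wedge r)$. Since $(1+\Pi_r)^{-1}=1-\frac12\Pi_r$, this determines $A_{\rm L}$.

In the *Replicon geometry*, $r=s=Q^{ad}=Q^{bc}$, and both $t$ and $t'=Q^{bd}$ exceed $r$. Here (11) determines $A_{\rm R}$. At $t'=r$ the two geometries agree, so $A_{\rm R}$ extends continuously by zero. ∎

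The Replica Fourier Transform of a continuous function $F$ on $I$ is
$$\hat F(u)=F(1)-\int F(t\vee u)\,\mu(dt),\qquad0\le u\le q_c.\tag{12}$$
For Lipschitz $F$ it equals $F(1)-F(q_c)+\int_u^{q_c}xF'dt$.

If $\hat F\equiv0$, then $F$ is constant. To see this, subtract $F(1)$. Then $x(u)F(u)=-\int_{(u,q_c]}Fd\mu$, and Gronwall's lemma gives $F=0$ on $(0,q_c]$.

Conversely, any function with $|\hat F(v)-\hat F(u)|\le\mathrm{const}\int_u^vx$ for $u<v$ is the transform of
$$F(t)=-\int_0^t\frac{\hat F'(u)}{x(u)}\,du\quad(t\le q_c),\qquad F(1)=F(q_c)+\hat F(q_c).\tag{13}$$

Let $\hat A_{\rm L}(u;r,s)$ and $\hat A_{\rm R}(r;u,v)$ be the transforms in the cross-overlaps. Let $\mu_u$ be the image of $\mu$ under $t\mapsto t\vee u$, and put $\rho_u=\mu+\mu_u$. The LA block of $A$ is the operator
$$(A_uf)(r)=\hat A_{\rm R}(r;u,0)f(r)-\int\hat A_{\rm L}(u;r,s)f(s)\,\rho_u(ds)\tag{14}$$
on $C[0,q_c]$. Call $A$ *clustering* if it vanishes whenever all four cross-overlaps are zero.

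**Lemma 5.** *The maps $A\mapsto A_u$ and $A\mapsto\hat A_{\rm R}(r;u,v)$ are unital algebra homomorphisms. A clustering element annihilated by all of them is zero.*

*Proof.* Fix replicas with $Q^{12}=u$ and put $w(c)=\mathbf 1\{Q^{1c}>u\}-\mathbf 1\{Q^{2c}>u\}$. The two balls are disjoint and each has mass $x(u)$. Hence
$$\sum_cF(Q^{ac})w(c)=\hat F(u)w(a),\qquad\sum_cF(Q^{ac})=\hat F(0).$$
For symmetric $Y$ with zero diagonal, (11) gives
$$(AY)^{ab}:=\tfrac12\sum_{c,d}A^{ab;cd}Y^{cd}=\sum_{c,d}\Big[\sum_{a'\in\{a,b\}}A_{\rm L}(Q^{a'c};r,Q^{cd})+A_{\rm R}(r;Q^{ac},Q^{bd})\Big]Y^{cd}.$$
Where the $A_{\rm R}$ term is nonzero, $Q^{cd}=r$.

Take $Y^{cd}=(w(c)+w(d))f(Q^{cd})$ with $f(1)=0$. Summing over $d$ and then over $c$ gives $(AY)^{ab}=(w(a)+w(b))(A_uf)(r)$.

Next build $w'$ in the same way from replicas $3,4$ with $Q^{34}=v$, all four overlaps between $\{1,2\}$ and $\{3,4\}$ being $r_0\le u\wedge v$. Take $Y^{cd}=w(c)w'(d)+w'(c)w(d)$. The $A_{\rm L}$ term vanishes after summing over $d$, because $ww'=0$. So $AY=\hat A_{\rm R}(r_0;u,v)Y$. This covers all $u,v$, since $\hat A_{\rm R}(r;u,v)=\hat A_{\rm R}(r;u\vee r,v\vee r)$.

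Sums commute, so $(AA')Y=A(A'Y)$, which proves the first claim. If all the transforms vanish, then $A_{\rm R}=0$. Since $\mu$ has full support in $[0,q_c]$, also $\hat A_{\rm L}=0$. Thus $A_{\rm L}(t;r,s)=A_{\rm L}(0;r,s)$, which is zero for clustering $A$. ∎

## 4. Spin averages and the propagator

For $t,r,s\in[0,q_c]$ put
$$\mathcal E_t=\exp\Big(\beta^2\!\int_t^{q_c}\!x\chi\Big),\qquad V_t(r)=E_t[m_r\chi_{q_c}\mathcal E_t],\qquad v_t(r,s)=E[V_t(r)V_t(s)].$$
By (5), $E_t[\chi_{q_c}\mathcal E_t]=\chi_t$, so $V_t(r)=m_r\chi_t$ for $t\ge r$. For $t\le r$, differentiating the flow of (4) gives $V_t(r)=\frac12\partial_yE[m_r^2\mid X_t=y]$ at $y=X_t$.

**Lemma 6.** *We have $\hat M_{\rm R}=\lambda$ and $\hat M_{\rm L}(u;r,s)=-\mathcal K_u(r,s)$, where*
$$\lambda(r;u,v)=1-\beta^2E\big[E_r\chi_{u\vee r}\;E_r\chi_{v\vee r}\big],\tag{15}$$
$$\mathcal K_u(r,s)=\beta^2E[m_rm_s\chi_{q_c}]+\beta^4\int_u^{q_c}x(t)\,v_t(r,s)\,dt.\tag{16}$$

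*Proof.* Consider the LA geometry with $t\le q_c$. The products $s^as^b$ and $s^cs^d$ are independent given the common path up to time $t$. The conditional mean of the first is the martingale $E_t[m_rm_{q_c}]$, whose differential is $\beta(1+\mathbf 1_{t<r})V_t(r)dB$. The Itô isometry and Lemma 4 give $C_{\rm L}(t;r,s)=\beta^2\int_0^tv_{t'}(r,s)dt'$. Passing from $t=q_c$ to $t=1$ adds $E[m_rm_s(1-m_{q_c}^2)]=E[m_rm_s\chi_{q_c}]$. This proves (16).

In the Replicon geometry, $s^as^c$ and $s^bs^d$ are independent given the path up to time $r$. Hence $C_{\rm R}(r;t,t')=E[Y(t)Y(t')]$, where $Y(t)=E_rm^2_{t\vee r}-m_r^2$ for $t\le q_c$ and $Y(1)=1-m_r^2$. By (5), $\hat Y(u)=E_r\chi_{u\vee r}$. ∎

The process $\chi$ is a positive supermartingale. So (6) gives $\lambda\ge0$, with equality when $u,v\le r$. The kernel $\mathcal K_u$ is positive semidefinite by (16), and $\mathcal K_u(0,\cdot)=0$. Replicon formulas of this type go back to [16]. The positivity of $\mathcal K_0$ is an infinitesimal form of the convexity theorem of Auffinger and Chen [17].

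We record the regularity of these kernels. On $[0,q_c]$ the coefficients of the diffusion are smooth with bounded derivatives. For each ordering of $t,r,s$, the function $v_t(r,s)$ is obtained by applying its transition operators to smooth functions with bounded derivatives. It is therefore continuous, and smooth on each of the six closed simplices given by the orderings. The same holds for $\mathcal K_u(r,s)$ as a function of $(u,r,s)$. By (16), $\partial_r\mathcal K_u$ is continuous off the diagonal $r=s$.

Fix $p>0$ and put
$$\Lambda_u(r)=p^2+\lambda(r;u,0),\qquad\omega_u=\frac{\rho_u}{\Lambda_u}=\frac\mu{\Lambda_u}+\frac{\mu_u}{p^2}.$$
The last equality holds because $\Lambda_u=p^2$ on $[u,q_c]$. By positivity, $1+\mathcal K_u$ has an inverse of norm at most one on $L^2(\omega_u)$. So there is a unique kernel $g_u$ with
$$g_u(\cdot,s)=\mathcal K_u\zeta_u^s,\qquad\zeta_u^s=\delta_s-g_u(\cdot,s)\,\omega_u.\tag{17}$$
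It is symmetric, and for fixed $p$ it is bounded and Lipschitz in $(r,s)$, uniformly in $u$.

**Proposition 7.** *The element $p^2+M$ has an inverse $G\in\mathcal A$. It is obtained by applying (13) to*
$$\hat G_{\rm R}=\frac1{p^2+\lambda},\qquad\hat G_{\rm L}(u;r,s)=\frac{g_u(r,s)}{\Lambda_u(r)\Lambda_u(s)}.\tag{18}$$

*Proof.* We first check that (13) applies. For $u>r$ we have $\partial_uE_r\chi_u=-\beta^2x(u)E_r\chi_u^2$. Thus the derivatives $\partial_u$, $\partial_v$ and $\partial_u\partial_v$ of $\hat G_{\rm R}$ carry the factors $x(u)$, $x(v)$ and $x(u)x(v)$. Applying (13) in both variables gives a continuous $G_{\rm R}$ that vanishes unless $t,t'>r$.

For $u<v$, evaluate $\mathcal K_u$ and $\mathcal K_v$ on the pair of measures $(\zeta_u^r,\zeta_v^s)$ using (17), and subtract. With $\psi=g_u(\cdot,r)g_v(\cdot,s)$, this gives
$$g_u(r,s)-g_v(r,s)=(\mathcal K_u-\mathcal K_v)(\zeta^r_u,\zeta^s_v)+\int\psi\Big(\frac1{\Lambda_v}-\frac1{\Lambda_u}\Big)d\mu+\frac1{p^2}\int_u^vx\psi'dt.\tag{19}$$
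Each term is $O(\int_u^vx)$, uniformly in $r,s$. So (13) defines $G_{\rm L}$. It is jointly continuous, because the integral over $[0,\eta]$ is $O(\eta)$ and the rest can be integrated by parts. Formula (11) now defines a clustering element $G\in\mathcal A$.

By (17) and (18), the transforms of $G$ are the inverses of those of $p^2+M$. By Lemma 5, it remains to check that $CG$ and $GC$ are clustering.

Suppose $\{a,b\}$ and $\{a',b'\}$ have zero cross-overlaps and $G^{cd;a'b'}\ne0$. Then one of $c,d$, say $d$, has positive overlap with $a'$ or $b'$. Hence $Q^{ad}=Q^{bd}=0$. If also $Q^{ac}=Q^{bc}=0$, then $C^{ab;cd}=0$ by independence. Otherwise $Q^{cd}=0$, so $s^d$ is centred and independent of the other three spins, and again $C^{ab;cd}=0$. Thus $CG$ is clustering. The argument for $GC$ is the same. ∎

## 5. The Parisi structure on rare events

A sequence is *negligible* if it is $O(N^{-L})$ for every $L$. An event is negligible if its $\nu$-probability is. Continuous functions of ultrametric matrices are extended continuously to all matrices. The choice of extension will not matter.

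At finite $N$, for $F$ depending on replicas $1,\dots,k$ and on $c$, write $\sum^*_cF=\sum_{c\le k}F(c)-kF(k+1)$ under $\nu$. These sums commute, by exchangeability. Along the Gaussian interpolation between two Hamiltonians whose covariances differ by $\Theta$, integration by parts gives
$$\frac d{dt}\nu_t(F)=\frac12\nu_t\Big(F\sum\nolimits^*_{c,d}\Theta^{cd}\Big).\tag{20}$$
In particular, $\nu_t(F)=e^{O(\|\Theta\|_\infty)}\nu_0(F)$ for $F\ge0$.

Fix a site $i$, and put $h_\ell=2^\ell H_{i,\ell}/(N\delta_N)$.

**Lemma 8.** *For each $\ell\ge2$ and $\varepsilon>0$, the event $|h_\ell(\sigma^1)-1+\int q^\ell d\mu|>\varepsilon$ is negligible.*

The proof is in Appendix A. Since $\mathbb E\max_\sigma h_\ell^2$ grows at most polynomially, negligible events contribute negligibly to averages of $h_\ell$.

**Lemma 9.** *For each $k$ and $\varepsilon>0$, the matrix $(U_i^{ab})_{a,b\le k}$ is within $\varepsilon$ of an ultrametric matrix outside a negligible event.*

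We follow Panchenko's strategy of duplicating replicas [6]. To duplicate on a rare event, we integrate by parts against a fractional power of its Gibbs mass.

*Proof.* Call a matrix $A$ *visible* if no neighbourhood of $A$ has negligible probability for $U_i$. Visible matrices are Gram matrices of unit vectors and form a closed set. A compact set without visible points has negligible probability. So it suffices to show that visible matrices are ultrametric.

*Duplication.* Let $A$ be visible of size $k$, with $A^{ak}\le q$ for all $a<k$, where $q\ge0$. We claim that $A$ has a visible extension with $A^{a,k+1}=A^{ak}$ for $a<k$ and $A^{k,k+1}\le q$.

Given $\sigma^1,\dots,\sigma^{k-1}$, let $\Omega$ be the set of $\sigma^k$ that bring $U_i$ within $\varepsilon$ of $A$, and let $W$ be its Gibbs mass. Along a subsequence, $\nu(W)\ge N^{-L}$ for some $L$. For $0<\theta<1$, tilt the law of the disorder and of these $k-1$ replicas by $W^\theta/\nu(W^\theta)$. Then sample $\tau,\tau'$ from the Gibbs measure conditioned on $\Omega$, and $\sigma$ from the full Gibbs measure. Write $\mathbb P^\theta$ for the resulting law.

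If $\mathcal N$ is a negligible event for one replica, then
$$\mathbb P^\theta(\tau\in\mathcal N)\le\mathbb E\langle\mathbf 1_{\mathcal N}\rangle^\theta/\nu(W)\le\nu(\mathcal N)^\theta N^L .$$
So Lemma 8 applies to $h_\ell(\tau)$. The weight of $(\sigma^1,\dots,\sigma^{k-1},\tau)$ is proportional to
$$e^{H(\tau)+\sum_{a<k}H(\sigma^a)}\Big(\sum_\Omega e^H\Big)^{\theta-1}Z^{-(k-1+\theta)}.$$
Gaussian integration by parts in $\mathbb E^\theta h_\ell(\tau)$ therefore gives, for $\psi(t)=t^\ell$,
$$\mu(\psi)+\sum_{a<k}\mathbb E^\theta\psi(U_i^{\tau\sigma^a})=(1-\theta)\,\mathbb E^\theta\psi(U_i^{\tau\tau'})+(k-1+\theta)\,\mathbb E^\theta\psi(U_i^{\tau\sigma})+o(1).$$
This also holds for $\psi=1$, hence for every continuous $\psi$ by the Stone–Weierstrass theorem.

Choose $0\le\psi\le1$ equal to $0$ below $q+\varepsilon$ and to $1$ above $q+2\varepsilon$. The sum on the left vanishes, and $\mu(\psi)<1$ because $0\in\operatorname{supp}\mu$. For $\theta<1-\mu(\psi)$ we obtain $\mathbb P^\theta(U_i^{\tau\tau'}\le q+2\varepsilon)\ge c_0>0$.

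Let $\pi$ be the conditional probability of this event given the disorder and the first $k-1$ replicas. By Jensen's inequality,
$$\nu(W^2\pi)\ge\nu\big((W^\theta\pi)^{2/\theta}\big)\ge(c_0N^{-L})^{2/\theta}.$$
The left side is the $\nu$-probability that $\sigma^k,\sigma^{k+1}\in\Omega$ and $U_i^{k,k+1}\le q+2\varepsilon$. Compactness and $\varepsilon\to0$ prove the claim.

*Positivity.* Suppose $A^{12}<0$. Make $n$ copies of replica 2 with $q=0$. Their barycentre has squared norm at most $1/n$ and scalar product $A^{12}$ with the first vector. This is impossible for large $n$.

*Ultrametricity.* Let $q=A^{23}$ be the largest overlap of a visible triple. Make $n$ copies each of replicas 2 and 3. The two barycentres have squared norms at most $q+1/n$ and scalar product $q$. They are thus within $\sqrt{2/n}$ of each other, which forces $A^{12}=A^{13}$. ∎

A *weight* is a nonrandom function $f$ of $k$ replicas with $N^{-L}\le f\le N^L$ for some fixed $L$.

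**Lemma 10.** *Let $f$ be a weight. Under $\nu(f\,\cdot)/\nu(f)$, every subsequential limit of the array $U_i$ is ultrametric, and replicas $k+1,k+2,\dots$ follow the sampling rule.*

*Proof.* Negligible events stay negligible, so Lemma 9 gives ultrametricity. Let $n\ge k$ and $a\le n$, and let $F$ be a continuous function of the overlaps $U_i$ of the first $n$ replicas. Integration by parts gives
$$\nu\big(fFh_\ell(\sigma^a)\big)=\nu\Big(fF\sum\nolimits_c^*(U_i^{ac})^\ell\Big).$$
By Lemma 8 and Stone–Weierstrass, the limiting conditional law of $U_i^{a,n+1}$ is $\frac1n(\mu+\sum_{b\ne a}\delta_{U_i^{ab}})$. These are the Ghirlanda–Guerra identities. They determine the mass of every ball, hence the law of the position of replica $n+1$. ∎

Put $R_i^{1\dots k}=\frac1N\sum_\alpha\prod_{a\le k}\sigma_{i\alpha}^a$ and $\mathcal T(Q)=E\prod_{a\le k}s^a$. The next lemma is a rare-event form of the spin distribution formula of [18]. Its last step is the moment generating function argument of [19].

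**Lemma 11.** *For each $k$ and $\varepsilon>0$, the event $|R_i^{1\dots k}-\mathcal T(U_i)|>\varepsilon$ is negligible.*

*Proof.* Write $\tau=\sigma_{i1}$. We first show that, for each weight $f$ not depending on $\tau^1,\dots,\tau^k$,
$$\nu\Big(f\Big[\prod_a\tau^a-\mathcal T(U_i)\Big]\Big)=o(\nu f).\tag{21}$$
Let $H^-$ be the Hamiltonian with this spin set to zero. Let $y$ be an independent Gaussian field with covariance $\beta^2U_i$, computed without the spin. By (2), the covariances of $H$ and $H^-+\tau y$ differ by $O(\delta_N^2+N^{-1})$. By (20), the left side of (21) equals
$$\mathbb E\,\frac{\big\langle f\,[\prod_a\sinh y^a-\mathcal T(U_i)\prod_a\cosh y^a]\big\rangle_-}{\langle\cosh y\rangle_-^k}+o(\nu f),$$
and $\nu f$ is comparable to $\nu_-f$.

Replace $\langle\cosh y\rangle_-$ by the empirical mean over $n$ further replicas. Both are at least $1$, so the error is $O(n^{-1/2})\nu_-f$. After averaging over $y$, we are left with $\nu_-(f\Psi_n)$, where $\Psi_n$ is a continuous function of $U_i$ on $k+n$ replicas. Lemmas 8–10 hold for $H^-$, since deleting the spin changes the free energies in Appendix A by $O(1)$. So, up to $o(\nu f)$, we may average $\Psi_n$ over the last $n$ replicas with the sampling rule.

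This average is $O(n^{-1/2})$, uniformly in the ultrametric matrix $Q$ of the first $k$ replicas. By continuity in $\mu$, it suffices to check this for finitely supported $\mu$ with atoms at the off-diagonal entries of $Q$. In that case we undo the empirical approximation and use the invariance of Ruelle cascades [20; 5, Chapter 4]. It states that if the leaves are reweighted by $\cosh y$, the law of the overlaps is unchanged, and given the overlaps the fields at the sampled leaves follow the branching diffusion (4). The conditional mean of $\prod_a\tanh y^a$ is therefore $\mathcal T(Q)$. Letting $N\to\infty$ and then $n\to\infty$ proves (21).

Now choose a polynomial $\tilde{\mathcal T}$ within $\varepsilon$ of $\mathcal T$. Put $Y=R_i^{1\dots k}-\tilde{\mathcal T}(U_i)$ and $\psi(z)=\nu(e^{zY})$. By symmetry between the spins of site $i$,
$$\psi'(z)=\nu\Big(e^{zY}\Big[\prod_a\tau^a-\tilde{\mathcal T}(U_i)\Big]\Big).$$
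For $|z|\le L\log N$, setting the $\tau^a$ to zero in $e^{zY}$ changes it by a factor $1+o(1)$ and produces a weight. Hence (21) gives $|\psi'|\le2\varepsilon\psi$ on this range, for large $N$. Markov's inequality yields $\nu(|Y|>3\varepsilon)\le2N^{-\varepsilon L}$, and $L$ is arbitrary. ∎

**Proposition 12.** *(a) Fix $k$ and $\varepsilon>0$. Outside a negligible event, the $k\times k$ matrices $R_i$, $U_i$ and $\bar R$ are all within $\varepsilon$ of one ultrametric matrix $Q$ with off-diagonal entries in $[0,q_c]$. Moreover, all multi-overlaps at all sites are within $\varepsilon$ of the corresponding moments of $(s^a)$.*

*(b) Let $f$ be a nonrandom, polynomially bounded function of $k$ replicas. Let $F$ be a continuous function of their overlaps $\bar R$ with one another and with $c$. Then*
$$\nu\Big(f\sum\nolimits_c^*F\Big)=\nu\Big(f\cdot\Big(\sum_cF\Big)(\bar R)\Big)+o(1+\nu|f|).$$

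*Proof.* By Lemmas 9 and 11 and compactness, outside a negligible event the vector $(R_i^{12})_i$ is close to a solution of $R_i=\Gamma(U_i)$ with $U=KR\in[0,1]^V$. For such a solution, (6) and (7) give $R_i\le U_i$, with equality only if $U_i\le q_c$. But $\sum R_i=\sum U_i$. Hence $R=KR$, so $R$ is constant with value in $[0,q_c]$. Together with the same two lemmas, this gives (a). For (b), apply (a) and Lemma 10 to the weights $1+f^+$ and $1+f^-$. ∎

## 6. Gaussian fluctuations

Put $D_i^{ab}=\sqrt N(R_i^{ab}-\bar R^{ab})$, so that $\phi_{\mathbf p}=e_{\mathbf p}\cdot D$. Let $\mathsf m_n=1+\nu|D^{12}|^n$. We do not yet know that $\mathsf m_n$ is bounded, but Proposition 12(a) gives
$$N^{-1/2}\mathsf m_{n+1}=o(\mathsf m_n).\tag{22}$$
Elements of $\mathcal A$ are evaluated at $\bar R$, and $(A\phi)^{ab}$ means $\frac12\sum^*_{c,d}A^{ab;cd}\phi^{cd}$.

**Lemma 13.** *Let $f$ be a continuous function of $\bar R$ times a polynomial of degree at most $n-1$ in the modes, both on $k$ replicas. For $a\ne b$ in $\{1,\dots,k\}$, $\phi=\phi_{\mathbf p}$ and $\kappa=\kappa_{\mathbf p}$,*
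$$\nu(\phi^{ab}f)=\sum_{c<d\le k}\nu\Big(C^{ab;cd}\frac{\partial f}{\partial\phi^{cd}}\Big)+\kappa\beta^2\nu\big(f\,(C\phi)^{ab}\big)+o(\mathsf m_n).\tag{23}$$

*Proof.* Let $\pi$ exchange the spins $(i,\alpha)$ and $(j,\alpha')$, $i\ne j$, in every replica. Put $\Delta^{ab}=\sigma^a_{i\alpha}\sigma^b_{i\alpha}-\sigma^a_{j\alpha'}\sigma^b_{j\alpha'}$. The exchange fixes $\bar R$, reverses the sign of $\Delta$, and changes $(D_i,D_j)$ by $(-\Delta,\Delta)/\sqrt N$.

By (2), the covariance of $H\circ\pi$ minus that of $H$ is
$$\Theta=-\frac{\beta^2}{\sqrt N}\,\Delta\,\big[(KD)_i-(KD)_j\big]+O\Big(\frac{\delta_N^2|D|}{\sqrt N}+\frac1N\Big).$$
Here we used that the gradient of the perturbation in (2) has equal components when $R$ is constant.

Averaging $F\circ\pi$ under $H$ is the same as averaging $F$ under $H\circ\pi$. Take $F=\Delta^{ab}f$ and expand (20) to first order. Since $\Theta$ is bounded, the interpolating measures are comparable to $\nu$, and Hölder's inequality bounds the second derivative by $O(\mathsf m_{n+1}/N)$. Thus
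$$2\nu(\Delta^{ab}f)=\nu\big(\Delta^{ab}(f-f\circ\pi)\big)-\frac12\nu\Big(\Delta^{ab}f\sum\nolimits^*_{c,d}\Theta^{cd}\Big)+O(\mathsf m_{n+1}/N).$$
Expand $f-f\circ\pi$ to first order, multiply by $\sqrt N/2$, and average over $\alpha,\alpha'$. The average of $\sqrt N\Delta^{ab}$ is $D_i^{ab}-D_j^{ab}$. The average of $\Delta^{ab}\Delta^{cd}$ is
$$R_i^{abcd}+R_j^{abcd}-R_i^{ab}R_j^{cd}-R_j^{ab}R_i^{cd}.$$
By Proposition 12(a), this is within any fixed $\varepsilon$ of $2C^{ab;cd}$ outside a negligible event. Using (22), and writing $\partial_i^{cd}=\partial/\partial D_i^{cd}$, we get
$$\nu\big((D_i-D_j)^{ab}f\big)=\sum_{c<d\le k}\nu\big(C^{ab;cd}(\partial_i^{cd}-\partial_j^{cd})f\big)+\beta^2\nu\Big(f\,\big(C[(KD)_i-(KD)_j]\big)^{ab}\Big)+o(\mathsf m_n).$$
Multiply by $e_{\mathbf p}(i)/V$ and sum over $i,j$. ∎

*Proof of Theorem 1.* Let $S=S_\kappa$, so that $S=C+\kappa\beta^2SC$. Apply (23) with $fS^{12;ab}$ in place of $f$, and take $\frac12\sum^*_{a,b}$. This is a finite linear combination of instances of (23). On the right side, perform the sums over $a,b$ first, using Proposition 12(b) twice. The result is
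$$\nu\big(f(S\phi)^{12}\big)=\sum_{c<d\le k}\nu\Big((SC)^{12;cd}\frac{\partial f}{\partial\phi^{cd}}\Big)+\kappa\beta^2\nu\big(f(SC\phi)^{12}\big)+o(\mathsf m_n).$$
Since $S-\kappa\beta^2SC=C$, this evaluates $\nu(f(C\phi)^{12})$. Inserting the value into (23) gives
$$\nu(\phi^{12}f)=\sum_{c<d\le k}\nu\Big(S^{12;cd}\frac{\partial f}{\partial\phi^{cd}}\Big)+o(\mathsf m_n).\tag{24}$$

For even $n$, take $f=(\phi^{12})^{n-1}$ and sum over $\mathbf p$. Since $S$ is bounded, $\mathsf m_n\lesssim\mathsf m_{n-2}+o(\mathsf m_n)$. By induction every $\mathsf m_n$ is bounded, and the error in (24) is $o(1)$.

The array $\bar R$ converges to the Ruelle array, by Lemma 10 with $f=1$, $k=1$, and Proposition 12(a). In any joint subsequential limit, (24) is Wick's recursion for the moments of the modes conditional on $Q$. It identifies them as the Gaussian moments with the stated covariance. These moments determine the law, so the whole sequence converges. ∎

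*Proof of Theorem 2.* Let $K_z=(1-z)J+zK$ for $0\le z\le1$. It satisfies our assumptions and has eigenvalues $z\kappa_{\mathbf p}$. Integration by parts gives
$$\frac d{dz}F_N(K_z)=-\frac{\beta^2}4\sum_{\mathbf p}\kappa_{\mathbf p}\,\nu\big((\phi_{\mathbf p}^{12})^2\big)+O(\delta_N^2\mathsf m_2).$$
The perturbation contributes no term linear in $D$, because the components of $(K-J)R$ sum to zero.

The proof of Theorem 1 applies to $K_{z_N}$ for any convergent sequence $z_N$. Its estimates are uniform in $z$, and replacing $z_N$ by its limit in (23) costs $o(\mathsf m_n)$. Hence $\mathsf m_2$ is bounded uniformly in $z$. Theorem 1 and dominated convergence finish the proof. ∎

## 7. Small momenta

We now prove Theorem 3. By (10), for (ii) and (iii) it suffices to find the asymptotics of
$$G^{12;12}=2G_{\rm L}(1;q,q)+2G_{\rm L}(q;q,q)+G_{\rm R}(q;1,1).\tag{25}$$

*Part (i).* The coefficients of $\phi^{13}-\phi^{14}-\phi^{23}+\phi^{24}$ form the second vector $Y$ in the proof of Lemma 5, with $r_0=u=v=q_c$. Its eigenvalue for $C$ is $E\chi_{q_c}^2=T^2$. Its eigenvalue for $S_\kappa$ is therefore $T^2/(1-\kappa)$, which is the required variance.

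*Part (ii).* By (6) and the oddness of $\Phi'''$, we have $\dot x(0)=\beta^5\Phi''''(0,0)^2/2$. On $y>0$ the function $\Phi'''$ solves a linear homogeneous parabolic equation with bounded coefficients. It vanishes at $y=0$ and is negative at $t=q_c$. The maximum principle and Hopf's lemma give $\Phi''''(0,0)<0$, so $\dot x(0)>0$. (Linear growth of $x$ at zero is also proved in [12].)

At $q=0$ the $G_{\rm L}$ terms in (25) vanish, because $\mathcal K_u(0,\cdot)=0$. By (5), (6) and (15),
$$\lambda(0;u,v)=1-b(u)b(v),\qquad b(u)=\beta E\chi_u=1-\beta\int_0^ux .$$
Formula (13) gives
$$G_{\rm R}(0;1,1)=\beta^2\int_0^{q_c}\!\!\int_0^{q_c}\Big[\frac1{(p^2+\lambda)^2}+\frac{2b(u)b(v)}{(p^2+\lambda)^3}\Big]du\,dv+O(1).$$
Here $\lambda\gtrsim u^2+v^2$ everywhere, and $\lambda\sim\beta\dot x(0)(u^2+v^2)/2$ at the origin. Rescaling $u,v$ by $p$ and using dominated convergence, we find $p^4G^{12;12}\to\pi\beta/(2\dot x(0))$.

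*Part (iii).* Put $\gamma(r)=\beta^4E\chi_r^3$ and $w(u)=\hat G_{\rm L}(u;q,q)$. The following lemma is proved in Appendix B.

**Lemma 14.** *Let $0<q<q_c$ and $\dot x(q)>0$. As $p\to0$:*

*(a) $0\le w(u)\lesssim p^{-3}$ for $u\le q$, and $0\le w(u)\lesssim p^{-2}$ for $u\ge q$;*

*(b) $p^3w(u)\to c_q:=\frac12\sqrt{\gamma(q)/(2\dot x(q))}$ for each $u<q$;*

*(c) $|w'(u)|\lesssim x(u)\,(p^{-3}+p^{-5/2}u^{-1/2})$ for almost every $u<q/2$.*

Fix $0<\eta<q/2$. For $q\le t\le q_c$, integration by parts in (13) gives
$$G_{\rm L}(t;q,q)-G_{\rm L}(\eta;q,q)=\frac{w(\eta)}{x(\eta)}-\frac{w(t)}{x(t-)}-\int_\eta^t\frac{w\,\dot x}{x^2}\,du .$$
By (a) and (b), $p^3$ times the right side tends to $c_q/x(q)$. The same limit holds for $t=1$, which adds only $w(q_c)=O(p^{-2})$. By (c), $\limsup p^3|G_{\rm L}(\eta;q,q)|\lesssim\eta$.

Finally $G_{\rm R}(q;1,1)=O(p^{-2})$. This follows by integrating (13) by parts in both variables on $[q,q_c]$, where $x\ge x(q)>0$. Letting $\eta\to0$ in (25) gives $p^3G^{12;12}\to4c_q/x(q)$, which is (iii). ∎

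## 8. Summary and conclusions

For the model of Section 2.1, the Gaussian replica field theory is exact at nonzero momentum throughout the phase $0<T<T_c$. Its propagators give the limiting covariances of the local overlaps, and its one-loop term is the limiting free energy difference. The singularities $p^{-2}$, $p^{-3}$ and $p^{-4}$, derived near $T_c$ in [2, 3], hold at every such temperature in the form stated in Theorem 3.

The results have three restrictions. The perturbation in (1) is used in Section 5, and we have not removed it. The limit $N\to\infty$ is taken at fixed lattice size, so nothing is claimed for the Edwards–Anderson model with one spin per site. Finite-size fluctuations of the zero mode $\bar R$ are not described.

Formula (15) also bears on the collapse of the Replicon bands for $x\gg T$, $T\to0$, proposed in [1]. Appendix C shows that there are levels in this region whose band width stays bounded away from zero.

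## Appendix A. Concentration of the perturbing energies

We prove Lemma 8. Multiply the coefficient of the chosen $H_{i,\ell}$ by $z\in[0,2]$, and let $Z(z)$ be the partition function. The covariance function becomes $\Xi(R)=\frac{\beta^2}2R\cdot KR+\sum t_{i,\ell}U_i^\ell$, with $t_{i,\ell}\le4^{1-\ell}\delta_N^2$. Put
$$\xi_j(q)=\frac{\beta^2q^2}2+\sum_{i,\ell}t_{i,\ell}K_{ij}q^\ell,\qquad\bar\xi=\frac1V\sum_j\xi_j .$$
For $R\in[-1,1]^V$ and large $N$, the spectral gap of $K$ and the inequality $K^2\le K$ give
$$\sum_j\xi_j(R_j)-\Xi(R)\ge\frac{\beta^2}2R\cdot(1-K)R-O(\delta_N^2)|R-\bar R|^2\ge0,$$
$$\Xi(R)-V\bar\xi(\bar R)\ge\frac{\beta^2}2|U-\bar R|^2-O(\delta_N^2)|U-\bar R|\ge-O(\delta_N^4).$$
Both left sides vanish at $R=(1,\dots,1)$. Gaussian interpolation therefore bounds $\mathbb E\log Z(z)$ below by the sum of the free energies of the $N$-spin models $\xi_j$. It bounds it above by the free energy of the $NV$-spin model $\bar\xi$, plus $O(N\delta_N^4)$.

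The Parisi value $\mathcal P(\xi)$ has derivative $\frac12(1-\int q^\ell d\mu_\xi)$ in the coefficient of $q^\ell$ [5, Chapter 3]. The minimizer $\mu_\xi$ is unique [17], hence continuous in $\xi$. By (3), the two bounds thus agree up to $o(N\delta_N^2)$. With $b=4^{-\ell}N\delta_N^2$ and $e=1-\int q^\ell d\mu\in[0,1]$, they give
$$\mathbb E\log Z(z)-\mathbb E\log Z(1)=\tfrac12be\,(z^2-1)+o(b).$$
By Gaussian concentration, a deviation of $\log Z(z)$ from its mean by $\eta b$ has probability at most $2\exp(-c_0\eta^2N\delta_N^4)$. This is negligible by (3). Outside such events, for $0<\varepsilon<1$ and large $N$,
$$\big\langle e^{\pm\varepsilon b(h_\ell-e)}\big\rangle=e^{\mp\varepsilon be}\,\frac{Z(1\pm\varepsilon)}{Z(1)}\le e^{b(\varepsilon^2/2+3\eta)} .$$
With $\eta=\varepsilon^2/12$, Markov's inequality bounds the Gibbs mass of $\{|h_\ell-e|>\varepsilon\}$ by $2e^{-b\varepsilon^2/4}$. ∎

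## Appendix B. The LA block at small momentum

We prove Lemma 14. For a signed measure $\zeta$ on $[0,q_c]$, put $\bar\zeta(t)=\zeta((t,q_c])$ and $\|\zeta\|=\|\bar\zeta\|_{L^2}$. If $h$ is Lipschitz and $h(0)=0$, then $\int h\,d\zeta=\int h'\bar\zeta\,dt$.

**Size of the kernel.** Uniformly in $u$ and $t$,
$$\|\zeta\|^2\lesssim\mathcal K_u(\zeta,\zeta)\lesssim\|\zeta\|^2,\qquad v_t(\zeta,\zeta)\lesssim\|\zeta\|^2.\tag{26}$$
Indeed, $Y=\int m_r\,\zeta(dr)=\beta\int\bar\zeta\chi\,dB$ satisfies $EY^2=\|\zeta\|^2$ and $EY^4\lesssim\|\zeta\|^4$. The upper bounds follow from the definition of $V_t$. The lower bound follows from (16) and
$$EY^2\le(E\chi_{q_c}Y^2)^{1/2}(EY^4)^{1/4}(E\cosh^4X_{q_c})^{1/4}.$$
By duality, (26) also gives $\|(\mathcal K_u\zeta)'\|_{L^2}\lesssim\|\zeta\|$.

**The kernel near the diagonal.** Let $u<r<s$ and $\zeta=\delta_s-\delta_r$. In (16), the times $t<s$ contribute $O((s-r)^2)$ to $\mathcal K_u(\zeta,\zeta)$. By (5), the remaining terms sum to
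$$\beta^2E[(m_s-m_r)^2\chi_s]=\gamma(r)(s-r)+o(s-r).$$
Together with the piecewise smoothness noted in Section 4, this shows that
$$\tilde{\mathcal K}(r,s)=\mathcal K_u(r,s)+\tfrac12\gamma(r)|r-s|$$
is $C^1$ across the diagonal above $u$.

**Proof of (a).** Let $f_u=g_u(\cdot,q)/\Lambda_u$. Equation (17) says that $f_u$ attains the minimum in
$$g_u(q,q)=\min_f\Big[\mathcal K_u(\delta_q-f\rho_u,\delta_q-f\rho_u)+\int\Lambda_uf^2d\rho_u\Big].\tag{27}$$
For $u\le q$, take $f\rho_u$ to be the uniform probability on $(q,q+p]$. This gives $g_u(q,q)\lesssim p$, and $w(u)=p^{-4}g_u(q,q)$.

For $u\ge q$, take $f\rho_u=\delta_u$, which is possible since $\rho_u(\{u\})\ge x(q)$. This gives $g_u(q,q)\lesssim u-q+p^2$. Also
$$\lambda(q;u,0)=\beta^4\int_q^ux(t)E[\chi_q\chi_t^2]\,dt\gtrsim u-q .$$
Hence $w(u)\lesssim1/\Lambda_u(q)\le p^{-2}$.

**Proof of (b).** We work uniformly in $u\le u_0$, where $3q/4\le u_0<q$. Let $\theta$ be a smooth cutoff equal to $1$ near $q$, supported in a compact subinterval of $(u_0,q_c)$ on which $\dot x>0$. Put
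$$l=\frac p{\sqrt{2\gamma(q)\dot x(q)}},\qquad f^0(s)=\frac{\theta(s)e^{-|s-q|/l}}{4l\dot x(s)},\qquad\zeta^0=\delta_q-f^0\rho_u .$$
On the support of $\theta$ we have $\rho_u=2\dot x\,ds$. So, up to exponentially small errors, $\zeta^0$ has zero mass and zero first moment, and $\int|r-s|\zeta^0(ds)=-le^{-|r-q|/l}$.

The residual $\mathcal R=\mathcal K_u\zeta^0-p^2f^0$ vanishes at $0$. Up to an error that is exponentially small in Lipschitz norm,
$$\mathcal R(r)=\frac l2\Big[\gamma(r)-\theta(r)\gamma(q)\frac{\dot x(q)}{\dot x(r)}\Big]e^{-|r-q|/l}+\int\tilde{\mathcal K}(r,s)\,\zeta^0(ds).$$
The bracket is smooth and vanishes at $q$. On the support of $\theta$, the function $s\mapsto\partial_r\tilde{\mathcal K}(r,s)$ is a bounded multiple of $|r-s|$ plus a function with Lipschitz derivative. Therefore
$$|\mathcal R'(r)|\lesssim(p+|r-q|)e^{-|r-q|/l}+p^2,\qquad\|\mathcal R'\|_{L^2}^2\lesssim p^3.$$

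The correction $f^1=f_u-f^0$ solves $\Lambda_uf^1+\mathcal K_u(f^1\rho_u)=\mathcal R$. Integrating against $f^1\rho_u$ and using (26) gives
$$\|f^1\rho_u\|^2\lesssim p^3,\qquad\int(f^1)^2d\rho_u\lesssim p,\qquad\|(\Lambda_uf^1)'\|^2_{L^2}\lesssim p^3.\tag{28}$$
Since $\Lambda_uf^1$ vanishes at $0$, it is $O(p^{3/2})$. Hence $g_u(q,q)=\gamma(q)l/2+O(p^{3/2})$, which is (b).

**Proof of (c).** Take $u_0=3q/4$. On $[0,3q/4]$ we have $f_u=f^1$, so (28) applies there to $f_u$ and to $h_u=g_u(\cdot,q)=\Lambda_uf_u$. We estimate the three terms of (19), with $r=s=q$ and $0<u<v\le q/2$.

By (26) and (27), $\|\zeta_u^q\|^2\lesssim p$. So the first term is $O(p\int_u^vx)$.

The second term equals $\int_{[0,v]}f_uf_v(\Lambda_u-\Lambda_v)d\mu$. By (28) it is also $O(p\int_u^vx)$.

For the third term we need $h_u$ and $h_u'$ near $u$. Since $\rho_u(\{u\})=x(u)$, (28) gives
$$|h_u(u)|\lesssim p^2\sqrt{p/x(u)} .$$
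Next, $h_u=\mathcal K_u\zeta_u^q$, and $\zeta_u^q$ has bounded total variation. So the measure $|dh_u'|$ is at most a constant times $|\zeta_u^q|+dt$. By (28) and Cauchy–Schwarz, the oscillation of $h_u'$ on $|t-u|\le p$ is $O(p+\sqrt{px(u)})$. Its mean square on $[u,u+p]$ is $O(p^2)$. Thus
$$|h_u'(t)|\lesssim p+\sqrt{px(u)}\qquad(|t-u|\le p).$$
The same bounds hold with $v$ in place of $u$. Dividing (19) by $v-u$ and letting $v\downarrow u$, we obtain
$$|\partial_ug_u(q,q)|\lesssim x(u)\big(p+p^{3/2}x(u)^{-1/2}\big).$$
Since $x(u)\gtrsim u$, this is (c). ∎

## Appendix C. The Replicon band near $T=0$

**Proposition 15.** *For each $L>0$ there is $c_0>0$ such that, for all small $T$, the level $r=q_c-LT^2$ satisfies $x(r)\ge c_0$ and $\lambda(r;q_c,q_c)\ge c_0$.*

Since $\lambda(r;r,r)=0$, the Replicon eigenvalues at this level fill an interval containing $[0,c_0]$, although $x(r)\gg T$.

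*Proof.* By (6), $1-q_c=E\chi_{q_c}\le T$, so $r>T^2$ for small $T$. All constants below depend only on $L$. In time units of $T^2$, the process $X$ is a Brownian motion with drift bounded by $1$. For $r\le t\le q_c$, the identity $\chi_t=E_t[\chi_{q_c}\mathcal E_t]$ shows that $\chi_t$ is comparable to $\cosh^{-2}X_t$.

Let $(t',t)$ be either $(r,q_c)$ or $(r-T^2,r)$. By Girsanov's theorem, for any fixed $A$, each of the events $|X_t-X_{t'}|\le1$ and $|X_t|\ge|X_{t'}|+A$ has conditional probability bounded below. For large $A$, the values of $\chi_t$ on these two events differ by at least a constant times $\cosh^{-2}X_{t'}$. Hence the conditional variance satisfies
$$\operatorname{Var}_{t'}\chi_t\gtrsim\cosh^{-4}X_{t'}\gtrsim E_{t'}\chi_t^2 .$$
By (6) and (15), $\lambda(t';t,t)=\beta^2E\operatorname{Var}_{t'}\chi_t\gtrsim1$.

The first choice of $(t',t)$ gives the bound on $\lambda$. For the second, $E_{t'}\chi_r\ge e^{-x(r)}\chi_{t'}$, so $\lambda(t';r,r)\le2x(r)$. This gives the bound on $x(r)$. ∎
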